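\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{What a Pruned Architecture Transfers:\\
A Cycle-Rank Hierarchy for Smooth Networks\\
Retrained for a Fixed Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pruned network that is retrained from fresh weights inherits only its wiring.
We determine how much the wiring can matter once the layer-wise densities are
fixed, at every order in the fan-in $k$. We consider multilayer perceptrons of
fixed depth with smooth activations and masked hidden layers, in which no degree
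exceeds a constant multiple of its layer's average. They are trained from
Gaussian weights for a fixed number of SGD steps in the feature-learning scaling.
If two masks have the same homomorphism densities for all connected graphs with
fewer than $g$ independent cycles, their expected test losses differ by
$O(k^{-g})$, uniformly in the width. The difference is $o(k^{-g})$ if the
densities with exactly $g$ cycles also agree up to $o(k^{-g})$. This last
condition is necessary when all tasks and layer-wise hyper-parameters are
allowed, the activation is analytic and not a polynomial, and all out-degrees are
comparable to the average. In particular, regular masks are interchangeable up to
$O(1/k)$, and every exponent $g\ge1$ is attained by some pairs of masks. The
upper bounds come from pruning the network further at random and extrapolating
back.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
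Colombo and Gao \cite{CG} prune a large network on one task, discard its weights,
and retrain the surviving connections on another task. Their aim is to separate
the contribution of an architecture from that of its weights. One of their
experiments suggests that the first contribution comes mostly from the number of
connections in each layer, because shuffling the connections preserves much of
the performance. The same had been observed for pruning at initialization
\cite{FDRC,Su}. Other work argues that the wiring is important and recommends
expander graphs \cite{PVN}.

Given the layer-wise densities, how large can the effect of the wiring be, and
which properties of the wiring cause it? An infinite-width limit cannot answer
this fully. It loses every effect that vanishes as the fan-in grows, and the
purpose of pruning is to make the fan-in small.

\paragraph{In this paper.}
We answer both questions for multilayer perceptrons of fixed depth, with smooth
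activations and bounded degree ratios, retrained for a fixed number of steps. The
relevant properties are the densities of small graphs in the mask, ordered by
their \emph{cycle rank}, the number of independent cycles. Let $k$ be the smallest
average fan-in. We prove that
i) masks that agree on all graphs of cycle rank below $g$ perform equally on every
task up to $O(k^{-g})$, and
ii) their difference at order $k^{-g}$ is controlled by the graphs of cycle rank
$g$.
Under a non-degeneracy assumption, and allowing all layer-wise hyper-parameters,
we also prove that
iii) a difference of order $k^{-g}$ in any one of these graphs changes the
performance on some task at the same order.
The bounds are uniform in the width and in the mask. They apply to masks learned
from any data by any method, provided the degree conditions hold and the new
weights are drawn independently.

\paragraph{Technical contribution.}
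For polynomial activations and losses, Wick's formula writes the expected test
loss as a finite sum over graphs. This does not extend directly to smooth
activations. Infinitely many trees then contribute at order one, and they would
have to be summed with an error of order $k^{-g}$.

We avoid this sum. We delete most of the remaining connections at random and
rescale the others, so that the fan-in becomes about $1/\eps$. The expected loss is
a smooth function of $\eps$, with bounds that do not depend on the mask. Its value
at $\eps=0$ can therefore be extrapolated from much sparser networks. In those
networks, cycles are rare collisions of a branching random walk and can be counted
directly. For the converse, we construct training runs whose derivatives in the
hyper-parameters recover graph densities exactly.

\paragraph{Related Work.}
{\bf Wide pruned networks} have been studied in the kernel regime, for random
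masks \cite{YW} and for masks described by graphons \cite{Pham25,Pham26}. Our
scaling is the maximal update parametrization \cite{YH}, which \cite{DBH} adapts
to sparse networks.
{\bf Approximate message passing} has a leading-order theory based on trees
\cite{BLM}, including versions for general and for sparse variance profiles
\cite{BHX,Hachem}. These results are the closest to our case $g=0$.
{\bf Finite-width corrections} for dense networks have been obtained by
diagrammatic methods \cite{DG}, rigorously at initialization \cite{Hanin}, and by
field-theoretic methods during feature learning \cite{BP}. To our knowledge, the
literature contains no comparison of trained masks at all orders, and no converse
at those orders.

{\bf Several tools are borrowed.} We describe training by programs as in
\cite{YH}, and Lemma \ref{lem:mom} adapts the moment bound of Golikov and Yang
\cite{GY}. Extrapolation of weak errors is classical in stochastic simulation
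\cite{TT} and is used for particle systems in \cite{CST}. Random neuron labels
serve to detect cycles, as they do in graph neural networks \cite{SYK}. From graph
theory we use Lov\'asz's theorem \cite{Lovasz} and the parity construction of Cai,
F\"urer and Immerman \cite{CFI}, in the linear-algebraic form of Roberson
\cite{Roberson}.

\section{Methods}

\subsection{Problem formulation}

The parent network has $L\ge2$ hidden layers $V_1,\dots,V_L$ of $n$ neurons each.
A \emph{mask} $M$ is a simple graph on these neurons whose edges join consecutive
layers. The edges between $V_{l-1}$ and $V_l$ form \emph{level} $l$, and we write
their number as $nk_l$, with $k_l\ge1$. The \emph{shape} of $M$ is
$(n,k_2,\dots,k_L)$, which records the width and the layer-wise densities. Put
\[
k=\min_l k_l,\qquad
S_{ij}=S_{ji}=\begin{cases}1/k_l&\text{if $ij$ is an edge of level $l$,}\\
0&\text{if $ij$ is not an edge.}\end{cases}
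\]
New tasks may have different input and output spaces, so the input and output
matrices $U\in\R^{n\times d}$ and $B\in\R^{n\times c}$ are dense. The network is
\[
h^1=Ux+b^1,\qquad h^l=W^l\phi(h^{l-1})+b^l,\qquad f(x)=n^{-1}B^T\phi(h^L).
\]
All parameters are drawn independently. The entries of $U$ and $B$ are standard
Gaussian, $W^l_{ij}\sim\mathcal N(0,\sigma_l^2S_{ij})$, and the biases are Gaussian
with a mean and a variance that depend only on the layer. Step $s=1,\dots,T$
updates each scalar parameter by
\begin{equation}\label{eq:sgd}
\theta\leftarrow(1-\gamma)\theta-\eta\,n\Lambda_\theta\,
\frac{\partial\mathcal L_s}{\partial\theta}.
\end{equation}
Here $\mathcal L_s$ is the average of a loss $\ell(f(x),y)$ over the $s$-th batch,
$\Lambda_\theta=S_{ij}$ for $\theta=W^l_{ij}$, and $\Lambda_\theta=1$ otherwise.
Pruned weights thus stay zero. The step size $\eta\ge0$ and the weight decay
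$\gamma\in[0,1]$ may depend on $s$ and on the group $U$, $B$, $W^l$ or $b^l$.

A \emph{task} consists of the batches, the loss, all these hyper-parameters,
finitely many test inputs $x_1,\dots,x_q$, and a function $\psi$. It does not
depend on $n$ or $M$. The \emph{score} of a mask on the task is
\[
\Phi(M)=\E\,\psi\big(f(x_1),\dots,f(x_q)\big),
\]
where $f$ is the trained network and the expectation is over the initialization.
The expected test loss is an example.

A \emph{pattern} is a finite connected simple graph $H$ whose vertices are assigned
to layers and whose edges join consecutive layers. Its cycle rank is
$r(H)=|E(H)|-|V(H)|+1$. Its \emph{density} in $M$ is
\begin{equation}\label{eq:density}
t(H,M)=\frac1n\sum_{\iota}\ \prod_{uv\in E(H)}S_{\iota(u)\iota(v)},
\end{equation}
where $\iota$ runs over all layer-preserving maps from $V(H)$ to the neurons,
injective or not. Two masks \emph{agree below $g$} if they have the same shape and
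the same density for every pattern with $r(H)<g$. Agreement below $0$ only means
equal shapes.

\subsection{Thinning and extrapolation}\label{sec:thin}

For $\eps\ge0$, the \emph{thinned} matrix $S^\eps$ keeps each edge $e$
independently with probability $S_e/(S_e+\eps)$ and gives it the weight
$S_e+\eps$. This preserves the mean of every weight. Thinning by $\eps$ and then by
$\eps'$ is the same as thinning by $\eps+\eps'$.

Let $G(\eps)$ be the expected score after thinning, where the output average is
thinned as well (Appendix \ref{sec:program}). The extrapolation
\begin{equation}\label{eq:rich}
I_\eps=\sum_{r=1}^A(-1)^{r-1}\binom Ar\,G(r\eps)
\end{equation}
would equal $G(0)$ if $G$ were a polynomial of degree below $A$. We write $G(0)$ as
$I_1$ plus the increments $I_\eps-I_{2\eps}$ over $\eps=\frac12,\frac14,\dots$.
Smoothness gives each increment a factor $\eps^A$. Comparing two masks that agree
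below $g$ gives a further factor $k^{-g}$, at the price of a fixed power of
$1/\eps$. For large $A$ the resulting series converges.

\subsection{Transferability analysis}

Call a function \emph{tame} if it is infinitely differentiable and it and each of
its derivatives are bounded by a polynomial. Fix $L$, $\phi$ and a constant
$K\ge1$.

\begin{assumption}\label{as:1}
The functions $\phi$, $\ell$ and $\psi$ are tame. Every neuron has at most $Kk_l$
edges in level $l$.
\end{assumption}

This allows tanh, sigmoid, softplus, GELU and SiLU, with the square or
cross-entropy loss.

\begin{theorem}\label{thm:upper}
Fix a task and an integer $g\ge0$, and let Assumption \ref{as:1} hold.

i) There is a constant $C$ such that all masks $M,M'$ that agree below $g$ satisfy
\[
|\Phi(M)-\Phi(M')|\le Ck^{-g}.
\]

ii) For every $\delta>0$ there are a finite set $\mathcal H$ of patterns of cycle
rank $g$ and a constant $C_\delta$ such that all these masks satisfy
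\[
|\Phi(M)-\Phi(M')|\le\delta k^{-g}
+C_\delta\Big(k^{-g-1}+\sum_{H\in\mathcal H}|t(H,M)-t(H,M')|\Big).
\]
The constants and $\mathcal H$ do not depend on the masks or on their shape.
\end{theorem}

No relation between $k$ and $n$ is required. The converse needs more.

\begin{assumption}\label{as:2}
Infinitely many derivatives $\phi^{(m)}(0)$ are non-zero. For $l=2,\dots,L$, every
neuron of $V_{l-1}$ has at least $k_l/K$ edges in level $l$.
\end{assumption}

The first condition holds for every analytic activation that is not a polynomial.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{as:1} and \ref{as:2} hold.

i) Consider a sequence of pairs $(M,M')$ that agree below $g$, with $k\to\infty$.
Then
\[
\Phi(M)-\Phi(M')=o(k^{-g})\quad\text{for every task}
\]
if and only if
\[
t(H,M)-t(H,M')=o(k^{-g})\quad\text{for every pattern with }r(H)=g.
\]

ii) Two masks of the same shape with equal scores on every task differ only by a
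permutation of the neurons within each layer.
\end{theorem}

The proofs are in the appendix. Part ii) and the ``only if'' in part i) use only
the square training loss and the score $\E f(x)$. The expected square test losses
for the labels $\pm1$ determine this score.

\section{Applications}

\subsection{Layer-wise sparsity}

Let $\tilde M$ be obtained from $M$ by placing the $nk_l$ edges of each level
uniformly at random, as in the reshuffling experiment of \cite{CG}. Write
$\deg_l(i)$ for the degree of $i$ in level $l$, and put
\[
v(M)=\frac1n\sum_{l=2}^L\ \sum_{i\in V_{l-1}\cup V_l}
\Big(\frac{\deg_l(i)}{k_l}-1\Big)^2 .
\]

\begin{corollary}\label{cor:shuffle}
Under Assumptions \ref{as:1} and \ref{as:2}, let $n\to\infty$ and
$k/\log n\to\infty$. Then $\Phi(M)-\Phi(\tilde M)\to0$ in probability for every task
if and only if $v(M)\to0$.
\end{corollary}

\paragraph{Proof of Corollary \ref{cor:shuffle}}
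By Chernoff's bound for hypergeometric variables, with probability tending to one
all degrees of $\tilde M$ are $(1+o(1))k_l$. Every tree density of such a
realization tends to $1$. By Theorem \ref{thm:upper} ii), all these realizations
have asymptotically equal scores, so we may fix one. Theorem \ref{thm:lower} with
$g=0$ now says that reshuffling is harmless exactly when all tree densities of $M$
tend to $1$. Deleting a leaf of a fixed tree changes its density by
$O(\sqrt{v(M)})$, so $v(M)\to0$ is sufficient. It is necessary because $v(M)$ is the
sum of $t(H,M)-1$ over the two-edge paths $H$ that lie within one level.
$\square$

\subsection{Regular masks and expanders}

Call $M$ \emph{regular} if $v(M)=0$. Let $S_l$ be the $n\times n$ block of $S$ in
level $l$.

\begin{corollary}\label{cor:regular}
Let Assumption \ref{as:1} hold, and consider regular masks of a common shape with
$k\to\infty$.

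i) Their scores on any task differ by $O(1/k)$.

ii) If $k=o(n)$ and the second singular value of every $S_l$ tends to zero in both
masks, their scores differ by $o(1/k)$.

iii) Let Assumption \ref{as:2} also hold. Suppose that one mask is as in ii), and
that the sparsest level of the other is a disjoint union of complete $k\times k$
blocks. Then on some task the difference is not $o(1/k)$.
\end{corollary}

\paragraph{Proof of Corollary \ref{cor:regular}}
In a regular mask, deleting a leaf of a pattern leaves its density unchanged. Hence
the masks agree below $1$, which gives i), and the patterns of rank $1$ reduce to
cycles. The density of a cycle is $1/n$ times the trace of a product of at least
four matrices $S_l$ or $S_l^T$, each of norm $1$. By H\"older's inequality for
Schatten norms it is at most
\[
\max_l\ n^{-1}\operatorname{tr}\big[(S_lS_l^T)^2\big]\le 1/n+s^2/k,
\]
where $s$ is the largest of the second singular values. This is $o(1/k)$ in ii), so
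Theorem \ref{thm:upper} ii) applies. In iii), the four-cycle in the block level has
density $1/k$, so Theorem \ref{thm:lower} applies. $\square$

\subsection{Every exponent occurs}

\begin{corollary}\label{cor:all}
Let $L=2$, and let $\phi$ satisfy Assumptions \ref{as:1} and \ref{as:2}. For every
$g\ge1$ there is a sequence of pairs of masks of equal shape, with $k\to\infty$,
whose scores differ by $O(k^{-g})$ on every tame task and not by $o(k^{-g})$ on
some such task.
\end{corollary}

\paragraph{Proof of Corollary \ref{cor:all}}
We follow \cite{CFI,Roberson}. Let $\Gamma$ be the ladder with $g+1$ rungs, with its
two colour classes as layers. It has cycle rank $g$. For
$z:V(\Gamma)\to\mathbb F_2$, the neurons of $M_z$ are the pairs $(v,x)$, where $x$
assigns bits with sum $z_v$ to the edges at $v$. Join $(u,x)$ and $(v,x')$ if $uv$
is an edge and $x_{uv}=x'_{uv}$. The two layers have equal sizes by the symmetry of
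the ladder, all degrees are positive, and the shape does not depend on $z$. We
compare $z=0$ with the indicator of a vertex $v_0$.

The homomorphisms $H\to M_z$ lying over a given homomorphism $p:H\to\Gamma$ are the
solutions of a linear system, with one equation per vertex and per edge of $H$.
Only its right-hand side depends on $z$. The two counts are thus equal unless the
second system is inconsistent. It is inconsistent for $H=\Gamma$ and
$p=\mathrm{id}$, so the densities of $\Gamma$ differ.

Conversely, suppose that the equations of a vertex set $Y$ and an edge set $F$ sum
to $0=1$. Then $|Y\cap p^{-1}(v_0)|$ is odd. Also, for each $a\in V(H)$ and each
edge $e\ni p(a)$, the number of $F$-edges at $a$ over $e$ is odd exactly when
$a\in Y$. Hence $|F\cap p^{-1}(e)|\equiv|Y\cap p^{-1}(v)|\pmod2$ for $v\in e$, and
by connectivity all these numbers are odd. It follows that
$Z\mapsto F\cap p^{-1}(Z)$ embeds the cycle space of $\Gamma$ into that of $H$, so
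$r(H)\ge g$.

The two masks therefore agree below $g$ and differ on a pattern of rank $g$. Now
replace each neuron by $m$ copies and each edge by a complete $m\times m$ block.
This multiplies $k$ by $m$ and $t(H,\cdot)$ by $m^{-r(H)}$, and it preserves the
degree ratios. Theorems \ref{thm:upper} and \ref{thm:lower} give the claim.
$\square$

\section{Discussion}

\subsection{Results}

In our model, the hypothesis that only layer-wise densities matter holds to leading
order exactly for masks with concentrated degrees. Otherwise the tree densities
matter. These record the degrees of the neurons, the degrees of their neighbours,
and so on, and they carry the same information as colour refinement \cite{Dvorak}.
Among regular masks, expansion can matter at order $1/k$ and no earlier. Every
detail of the wiring affects some task, but a detail that needs $g$ cycles to be
detected has an effect of at most $O(k^{-g})$.

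The constants depend on the depth, the task and $g$, and we have not estimated
them. The theorems therefore make no numerical prediction for the VGG experiments
of \cite{CG}. The tasks used in the converse are artificial: they have zero inputs,
train one group at a time, and apply weight decay to non-centred biases. They show
that no coarser invariant works for all tasks. They do not show that natural data
sets are sensitive to every pattern.

\subsection{Directions}

The following questions are left open.
\begin{itemize}
\item What replaces the hierarchy for ReLU networks, where our smoothness bounds
fail?
\item How fast may the number of steps grow with $k$ before cycles have an effect
of order one?
\item On which tasks does the term of order $1/k$ favour expanders?
\item Does Theorem \ref{thm:lower} hold with a single step size and no weight decay?
\end{itemize}

\appendix

\section{Algorithms}

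\subsection{Retraining as a local program}\label{sec:program}

A \emph{weighted graph} is a finite simple graph with layers $1,\dots,L+1$, edges
between consecutive layers, and weights $S_e\in(0,2]$. Each vertex $i$ carries an
independent standard Gaussian vector $\omega_i\in\R^{d+c+1}$. Each edge carries a
pair $X_e=(w_e,s_e)$, and non-edges carry zero. A \emph{program} is a finite list of
vectors indexed by the vertices, each of one of two forms:
\begin{itemize}
\item[(P1)] $u_i$ is a tame function of $\omega_i$ and of the entries at $i$ of
earlier vectors, and this function depends only on the layer of $i$;
\item[(P2)] $u_i=\sum_jw_{ij}v_j$ or $u_i=\sum_js_{ij}v_j$, for an earlier vector $v$.
\end{itemize}
To \emph{run} the program on $S$, take $X_e=(\sqrt{S_e}\,z_e,S_e)$ with independent
standard Gaussians $z_e$.

We turn a mask into a weighted graph by adding a layer $V_{L+1}$ of $n$
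\emph{readout} vertices, each joined to all of $V_L$ with weight $1/n$. We set
$k_{L+1}=n\ge k$. All row sums of $S$ are then at most $2K$.

Retraining is a program on this graph. Put $a^l=\phi(h^l)$ and
$\delta^l=n\,\partial\ell/\partial h^l$, extended by zero to the other layers, and
write $\circ$ for the entrywise product. By \eqref{eq:sgd}, the current weights
have the form
\[
W^l_{ij}=c_0w_{ij}+\sum_rc_r\,s_{ij}\,\delta^l_{r,i}\,a^{l-1}_{r,j},
\]
where $r$ runs over the past examples and the coefficients are polynomials in the
hyper-parameters. On $V_l$ we therefore have
\[
W^la=c_0\,wa+\sum_rc_r\,\delta^l_r\circ s(a^{l-1}_r\circ a),
\]
and similarly for the transpose. The biases and the rows of $U$ and $B$ are stored
at their neurons and updated by (P1). A step (P2) computes each coordinate of $f$ at
all readout vertices, and another returns the corresponding derivative of the loss
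to $V_L$.

There is thus a program, depending only on $L$, $\phi$ and the task, whose last
vector $u$ satisfies $\Phi(M)=\E u_o$ at every readout vertex $o$. Let $R$ be its
length. For any weighted graph with a root $o$, define
\[
G_S(\eps)=\E u_o\quad\text{when the program is run on }S^\eps .
\]
This depends only on the \emph{ball} of $S$, the rooted subgraph formed by the edges
that have an endpoint at distance less than $R$ from $o$.

\subsection{Exploring a thinned mask}\label{sec:explore}

{\bf input:} a mask with its readout layer, and $\eps\in(0,1]$. Put
$\mu_{ij}=\log(1+S_{ij}/\eps)\le S_{ij}/\eps$.

{\bf 1.} Draw an ordered Galton--Watson tree $\tau$ with Poisson$(2K/\eps)$
offspring, stopped at depth $R$. Its law does not depend on the mask.

{\bf 2.} Place the root at a uniform readout vertex. Independently place each child
of a vertex located at $i$ at $j$ with probability $\eps\mu_{ij}/(2K)\le1/k$. With
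the remaining probability the child is \emph{void}, and so are its descendants.

{\bf 3.} Scan $\tau$ in breadth-first order. The root is \emph{active}. A non-void
child of an active vertex is active if no earlier active vertex has its location.
An active vertex of depth less than $R$, located at $i$, decides every pair $ij$ not
yet decided. It keeps the edge exactly when one of its children is located at $j$.

{\bf output:} the kept edges, with weights $S_e+\eps$.

\medskip
By Poisson splitting, each newly decided edge is kept independently with
probability $1-e^{-\mu_{ij}}=S_{ij}/(S_{ij}+\eps)$. The output is therefore
distributed as the ball of $S^\eps$. Let the \emph{type} of a vertex of $\tau$ be its
layer, or ``void''. Let $\kappa$ be the partition of the non-void vertices by
location. Given the shape and $\eps$, the output is determined up to isomorphism by
$\tau$, the types and $\kappa$.

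\subsection{A task that counts a pattern}\label{sec:task}

{\bf input:} a pattern $H$ with at least one edge, and integers $a_v\ge0$ for its
vertices below layer $L$.

A \emph{pass} is a path that climbs one layer at a time and ends in layer $L$. We
enlarge $H$ to a pattern $H^+$ covered by passes of two kinds, \emph{writers} and
\emph{readers}.

{\bf 1.} For each edge of $H$, start one writer and one reader with that edge. Start
$a_v$ more readers at each vertex $v$. Continue every pass to layer $L$ through its
own new vertices.

{\bf 2.} For each edge that is not yet the first edge of a writer, start a writer
with it and continue through new vertices. Repeat. This stops because the new edges
lie in higher levels.

{\bf 3.} Number the passes $1,\dots,T+1$. The writers come first, by decreasing level
of their first edge. The readers follow, ordered so that each but the last meets a
later reader. Such an order exists because $H$ is connected.

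\medskip
Every edge of $H^+$ lies on exactly two passes, and the earlier of the two is the
writer that starts with it. Let $Q_L$ be a single vertex. Let $Q_l$ be the tree
formed by an edge going up from a root in layer $l$, with two copies of $Q_{l+1}$
attached at its upper end. Then $H^+$ is $H$ with $2d_v+a_v$ copies of $Q_l$ attached
at each vertex $v$ of layer $l<L$. Here $d_v$ is the number of neighbours of $v$ in
the layer below.

The task has parameters $\vartheta=((\lambda_{s,l}),(\eta_s),\sigma,\sigma_0,\upsilon)$.
All inputs are $0$, all labels are $1/\upsilon$, the loss is $\frac12(f-y)^2$, and
$\sigma_l=\sigma_0$ for every $l$. The biases of layer $l$ start as
$\lambda_{1,l}(1+\zeta_i)$ with $\zeta_i\sim\mathcal N(0,\sigma^2)$. At step $s$ they
decay by the factor $1-\gamma=\lambda_{s+1,l}/\lambda_{s,l}$, and nothing else
decays. Step $s$ trains a single group:
\begin{itemize}
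\item if pass $s$ is a writer, the weights in the level of its first edge, with step
size $\upsilon\eta_s$;
\item if it is a reader, the biases of a layer $l$ where it meets a later reader,
with step size $\upsilon\eta_s\lambda_{s,l}\lambda_{s+1,l}$.
\end{itemize}
Write the biases before step $s$ as $\lambda_{s,l}(1+\zeta_i)$, and let $J_s(W,\zeta)$
be the corresponding value of $nf(0)$. The two kinds of step become
\begin{equation}\label{eq:probe}
W_{ij}\leftarrow W_{ij}+\eta_s(1-\upsilon f)S_{ij}\frac{\partial J_s}{\partial W_{ij}},
\qquad
\zeta_i\leftarrow\zeta_i+\eta_s(1-\upsilon f)\frac{\partial J_s}{\partial\zeta_i}.
\end{equation}

{\bf output:} $\Phi_\vartheta(M)=\E f(0)$ after $T$ steps.

\medskip
Equations \eqref{eq:probe} define a program for every real $\vartheta$, and its
functions are jointly tame in $\vartheta$. It is a task in the sense of
\eqref{eq:sgd} on the open set $\Omega$ where all parameters are positive and
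$\lambda_{s,l}$ is strictly decreasing in $s$. The origin lies in the closure of
$\Omega$.

\section{Transferability analysis}

\subsection{Definitions}

\begin{itemize}
\item[-] $C$ and $m$ denote constants that may change from line to line. They never
depend on the graph or on $\eps$. In Lemmas \ref{lem:mom} and \ref{lem:smooth} they
do not depend on $K$ either.
\item[-] $A\ge1$ is the order of the extrapolation \eqref{eq:rich}.
\item[-] $\nu_{e,\eps}$ is the law of $X_e$ after thinning. With probability
$S_e/(S_e+\eps)$ we have $X_e=(\sqrt{S_e+\eps}\,z_e,\,S_e+\eps)$, and otherwise
$X_e=0$. For $\eps\le2A$ and every $p$,
\begin{equation}\label{eq:edge}
\E w_e=0,\qquad\E\big[(w_e^2+s_e)(1+|X_e|)^p\big]\le C_pS_e.
\end{equation}
\item[-] $\partial^\alpha$ is a partial derivative of order $|\alpha|$ in the
coordinates of the $X_e$.
\item[-] For partitions, $\pi\le\kappa$ means that $\pi$ refines $\kappa$, and
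$\rho(\pi)$ is the number of elements minus the number of blocks.
\end{itemize}
Formula \eqref{eq:density} also defines densities of connected multigraphs on $L+1$
layers. Summing along a spanning tree and bounding the other edges by $1/k$ gives
\begin{equation}\label{eq:size}
0\le t(H,M)\le K^{|V(H)|-1}k^{-r(H)}.
\end{equation}

\subsection{Lemmas and proofs}

\begin{lemma}\label{lem:mom}
Take a weighted graph with row sums at most $K\ge1$, and let $\eps\in[0,2A]$. Pin at
most $q$ edges to fixed values with $|X_e|\le K$, and draw the others independently
from $\nu_{e,\eps}$.

i) Every program entry satisfies $\|\partial^\alpha u_i\|_{L^p}\le CK^m$.

ii) Let $Y$ be a product of such derivatives, let $e_1,\dots,e_r$ be distinct
unpinned edges, and let $P_1,\dots,P_r$ be non-constant monomials. Then
\[
\Big|\E\Big[Y\prod_aP_a(X_{e_a})\Big]\Big|\le CK^m\prod_aS_{e_a}.
\]
The constants depend only on the program, $A$, $q$, $p$, and the numbers and orders
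of the factors.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:mom}}
We first deduce ii) from i), assumed for the vectors in $Y$ and for all
$q,\alpha,p$. Suppose that $P_a=w$, and write $e=e_a$. Since $\E w_e=0$, we may
replace $Y$ by
\[
Y-Y|_{X_e=0}=\int_0^1X_e\cdot(\nabla_{X_e}Y)|_{X_e\to\theta X_e}\,d\theta .
\]
Do this for each such edge. Every $e_a$ then carries a monomial divisible by $w^2$ or
by $s$. Condition on the $X_{e_a}$ and treat these edges as pinned. By i) and
H\"older's inequality, the remaining factor has conditional mean at most
$C(K+\sum_a|X_{e_a}|)^m$ in absolute value. Now \eqref{eq:edge} gives ii).

We prove i) by induction along the program, for all $q,\alpha,p$ at once. For (P1),
use the chain rule and H\"older's inequality. For $u_i=\sum_jw_{ij}v_j$, the
derivative $\partial^\alpha u_i$ is $\sum_jw_{ij}\partial^\alpha v_j$ plus at most
$|\alpha|$ derivatives of entries of $v$. These, and the at most $q$ terms with a
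pinned edge, are bounded by induction. For even $p$, the $p$-th moment of the
remaining sum is
\[
\sum_{j_1,\dots,j_p}\E\prod_{a=1}^pw_{ij_a}\partial^\alpha v_{j_a}
\le CK^m\sum_{j_1,\dots,j_p}\ \prod_{j\in\{j_1,\dots,j_p\}}S_{ij}\le CK^{m+p},
\]
by ii) for $v$. The same argument applies with $s$ in place of $w$. $\square$

\begin{lemma}\label{lem:smooth}
For every rooted weighted graph with row sums at most $K\ge1$, the function $G_S$ is
smooth on $[0,2A]$, and $|G_S^{(a)}|\le CK^m$ there for $0\le a\le A$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:smooth}}
The case $a=0$ is Lemma \ref{lem:mom}. For a tame function $F(w,s)$, put
$\bar F(x)=\E F(\sqrt x\,z,x)$ with $z$ standard Gaussian. Gaussian integration by
parts gives
\[
\bar F^{(a)}(x)=\E\big[(\tfrac12\partial_w^2+\partial_s)^aF\big](\sqrt x\,z,x).
\]
Moreover $\int F\,d\nu_{e,\eps}=\bar F(0)+S_e\int_0^1\bar F'(\theta(S_e+\eps))\,d\theta$.
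For $a\ge1$ it follows that
\[
\frac{d^a}{d\eps^a}\int F\,d\nu_{e,\eps}
=S_e\int_0^1\theta^a\,\bar F^{(a+1)}\big(\theta(S_e+\eps)\big)\,d\theta .
\]
By the product rule, $G_S^{(a)}$ is therefore a sum over non-empty sets $P$ of at
most $a$ edges. Each set contributes $\prod_{e\in P}S_e$ times boundedly many
averages of $\E\,\partial^\alpha u_o$. In these averages the edges of $P$ are pinned
to random values with bounded moments, $|\alpha|\le4A$, and the edges
differentiated by $\alpha$ are exactly those of $P$.

By induction along the program, $\partial^\alpha u_i$ is a sum of boundedly many
expressions
\[
\sum_\iota\ \prod_{x}v^x_{\iota(x)}\prod_{xy\text{ unmarked}}
(w\text{ or }s)_{\iota(x)\iota(y)} .
\]
Each is indexed by a rooted tree of bounded size, with vertices $x$ and with one
marked edge for every derivative in $\alpha$. The homomorphism $\iota$ sends the root
to $i$ and each marked edge to the edge being differentiated. The vectors $v^x$ are
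obtained from the program by (P1). Indeed, for $\alpha=0$ the tree is a single vertex,
the chain rule for (P1) glues trees at their roots, and (P2) adds a root edge, which
is marked if a derivative falls on it.

For $i=o$, the image of $\iota$ is a connected subgraph $N$ of bounded size that
contains $o$ and $P$. Each $N$ arises from boundedly many maps $\iota$. Every edge of
$N$ outside $P$ carries a non-constant monomial. Apply Lemma \ref{lem:mom} ii) with
$K$ increased by the pinned values, and average over those values. This gives
\[
|G_S^{(a)}|\le CK^m\sum_N\ \prod_{e\in E(N)}S_e .
\]
Summing along a spanning tree of $N$, and bounding its other edges by $2$, bounds the
last sum by $CK^m$. $\square$

\begin{lemma}\label{lem:coll}
Let $M$ satisfy Assumption \ref{as:1} and let $k^{-1/(2R)}\le\eps\le1$. Let $h$ be an
isomorphism-invariant function of rooted weighted graphs, with
$|h|\le(1+\text{largest row sum})^m$. Evaluate $h$ on the output of the algorithm in
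Appendix \ref{sec:explore}. There are numbers $E_j(\tau,M)$ such that, for every
$g\ge0$,
\[
\Big|\E[h\mid\tau]-\sum_{j<g}E_j(\tau,M)\Big|
\le Y_g(\tau,\eps)\Big(\frac{\eps^{-2R}}k\Big)^g .
\]
Here $Y_g$ does not depend on the mask or its shape, and $\E Y_g\le C$. Each
$E_j(\tau,M)$ is a linear combination of densities of connected multigraphs with
cycle rank $j$ and at most $|\tau|$ edges. Its coefficients depend on $M$ only
through the shape, and they are bounded in terms of $\tau$ and $m$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:coll}}
Fix $\tau$ and the types. Step 3 of the algorithm makes sense for any partition $\pi$
of the non-void vertices into blocks of constant type, so we may write $h(\pi)$. Let
$D$ be the largest number of children in $\tau$. A degree in the output is at most
$D$ plus the size of a block, hence at most $D+\rho(\pi)+1$. Since $\eps\ge1/k$, the
weights are at most $2\eps$. Therefore
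\[
|h(\pi)|\le C(1+\eps D)^m(1+\rho(\pi))^m .
\]
Define $\hat h$ by M\"obius inversion, $h(\kappa)=\sum_{\pi\le\kappa}\hat h(\pi)$, and
put
\[
E_j(\tau,M)=\E\Big[\sum_{\pi\le\kappa,\ \rho(\pi)=j}\hat h(\pi)\ \Big|\ \tau\Big].
\]
The probability of given types together with the event $\kappa\ge\pi$ is
\[
\frac1n\sum_\iota\ \prod_{xy\text{ non-void}}\frac{\eps\mu_{\iota(x)\iota(y)}}{2K}
\prod_{\substack{x\text{ non-void}\\ y\text{ void child of }x}}
\Big(1-\sum_i\frac{\eps\mu_{\iota(x)i}}{2K}\Big).
\]
Here $\iota$ runs over the placements that respect the types and are constant on the
blocks of $\pi$. Within a level, $\eps\mu_{ii'}/(2K)$ is $S_{ii'}$ times a number in
$[0,1]$ that depends on the mask only through its shape. Identifying the blocks of
$\pi$ turns the non-void tree into a multigraph of cycle rank $\rho(\pi)$. Expanding
the last product only attaches leaves. So $E_j$ has the stated form.

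Write $\rho=\rho(\kappa)$. The terms with $\rho(\pi)<g$ sum to $h(\kappa)$ when
$\rho<g$. Each is at most $C(1+\eps D)^m$ in absolute value, because such a $\pi$ has
boundedly many refinements. There are at most $C(1+\rho)^{2g}$ of them, because at
most $2\rho$ vertices lie in non-singleton blocks of $\kappa$. With $m'=m+2g$, taking
$m$ to be an integer, the truncation error is thus at most
\[
C(1+\eps D)^m(1+\rho)^{m'}\mathbf 1[\rho\ge g]
\le C(1+\eps D)^m\sum_{j=g}^{m'}\binom\rho j .
\]
Now $\rho$ counts the vertices placed at an already occupied location. Given $\tau$
and the earlier placements, this has probability at most $|\tau|/k$ for each vertex.
Hence, for $j\ge g$,
\[
\E\Big[\binom\rho j\ \Big|\ \tau\Big]\le\Big(\frac{|\tau|^2}k\Big)^j
\le(\eps^R|\tau|)^{2j}\Big(\frac{\eps^{-2R}}k\Big)^g,
\]
where we used $\eps^{-2R}\le k$. We may take
$Y_g=C(1+\eps D)^m(1+\eps^R|\tau|)^{2m'}$.

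All moments of $\eps^R|\tau|$ are bounded uniformly in $\eps$, by induction over the
generations. For $x\ge14K$, the Poisson tail bound gives
\[
\mathbb P(\eps D>x)\le\E|\tau|\,e^{-x/\eps}\le C\eps^{-R}e^{-x/\eps}\le Ce^{-x/2}.
\]
The Cauchy--Schwarz inequality now yields $\E Y_g\le C$. $\square$

\paragraph{Proof of Theorem \ref{thm:upper}}
We first reduce multigraphs on $L+1$ layers to patterns. Given such a multigraph $H$,
delete its readout vertices and merge parallel edges. Let $H_1,H_2,\dots$ be the
components that remain. The readout level is complete, and $S_e^2=S_e/k_l$ in level
$l$. Hence
\begin{equation}\label{eq:factor}
t(H,M)=c_H\prod_at(H_a,M),
\end{equation}
where $c_H$ is a product of $r(H)-\sum_ar(H_a)\ge0$ factors of the form $1/k_l$. If
$M$ and $M'$ agree below $g$, they therefore agree on all multigraphs of rank below
$g$. By \eqref{eq:size} and \eqref{eq:factor}, their difference on a multigraph of
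rank $g$ is at most a constant times the sum of their differences on its components
$H_a$ of rank $g$.

Take $A=2R(g+1)+1$ in \eqref{eq:rich}, with $G=G_S$. Put $\Delta_1=I_1$, and
$\Delta_\eps=I_\eps-I_{2\eps}$ for $\eps=\frac12,\frac14,\dots$. Since
$I_\eps\to G_S(0)$,
\[
\Phi(M)=\sum_{\eps=1,\frac12,\frac14,\dots}\Delta_\eps(M).
\]
Write $\Delta_\eps=\sum_{r=1}^{2A}c_rG_S(r\eps)$. For $\eps<1$ the coefficients $c_r$
annihilate all polynomials in $r$ of degree below $A$. Lemma \ref{lem:smooth} and
Taylor's theorem give $|\Delta_\eps|\le C\eps^A$. The scales $\eps<k^{-1/(2R)}$
therefore contribute $O(k^{-g-1})$ in total.

For the other scales, the composition rule for thinning gives
\[
\Delta_\eps(M)=\E\,h_\eps(S^\eps),\qquad
h_\eps(S')=\sum_{r=1}^{2A}c_r\,G_{S'}\big((r-1)\eps\big).
\]
The function $h_\eps$ does not involve $M$, and it depends only on the ball of $S'$.
Apply Lemma \ref{lem:smooth} and Taylor's theorem to that ball. This gives
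\[
|h_\eps|\le C\eps^A(1+\text{largest row sum in the ball})^m ,
\]
so Lemma \ref{lem:coll} applies to $h_\eps/(C\eps^A)$. Use the same tree $\tau$ for
both masks. The terms $E_j$ with $j<g$ cancel, and
\begin{equation}\label{eq:dom}
\big|\E_M[h_\eps\mid\tau]-\E_{M'}[h_\eps\mid\tau]\big|
\le C\eps^{A-2Rg}\,Y_g(\tau,\eps)\,k^{-g}.
\end{equation}
Averaging over $\tau$ and summing over $\eps$ proves i).

For ii), note that the coefficient of $k^{-g}$ in \eqref{eq:dom} has a finite sum of
expectations, and that neither it nor the law of $\tau$ depends on the shape. We can
therefore choose a finite set of pairs $(\eps,\tau)$, independently of the shape,
outside which the total contribution is at most $\delta k^{-g}$. For the pairs in this
set with $\eps\ge k^{-1/(2R)}$, use Lemma \ref{lem:coll} with $g+1$ in place of $g$.
Each contributes a bounded multiple of $E_g(\tau,M)-E_g(\tau,M')$, plus
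$O(k^{-g-1})$. Only finitely many multigraphs of rank $g$ occur, with bounded
coefficients, and \eqref{eq:factor} reduces them to patterns. $\square$

\medskip
This proof applies to the expected output of any program. Its constants depend on the
functions in (P1) only through polynomial bounds on finitely many derivatives. Suppose
that these functions are jointly tame in a parameter $\vartheta$. Differentiating line
by line shows that each $\vartheta$-derivative of the output is again the output of a
program. Hence part i) also holds for every $\vartheta$-derivative of the score,
uniformly on bounded sets of $\vartheta$.

\begin{lemma}\label{lem:count}
Let $\phi$ be tame, with infinitely many non-zero derivatives at $0$. For the
construction of Appendix \ref{sec:task}, $t(H^+,M)$ is a finite linear combination of
derivatives of $\Phi_\vartheta(M)$ at $\vartheta=0$. The combination does not depend
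on $M$ or on its shape.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem:count}}
Call a function of $M$ \emph{visible} if it is such a combination. Set
$\sigma_0=\upsilon=0$. According to the group trained at step $s$, let $D_s$ be
\[
\sum_{e\text{ in level }l}S_e\frac{\partial J_s}{\partial W_e}
\frac{\partial}{\partial W_e}
\qquad\text{or}\qquad
\sum_{i\in V_l}\frac{\partial J_s}{\partial\zeta_i}\frac\partial{\partial\zeta_i}.
\]
Differentiate successively in $\eta_T,\dots,\eta_1$ at zero, using \eqref{eq:probe}.
The Taylor coefficient of $\eta_1\cdots\eta_T$ in $\Phi_\vartheta(M)$ is
\begin{equation}\label{eq:multi}
n^{-1}\,\E\big[D_1\cdots D_TJ_{T+1}\big]_{W=0}.
\end{equation}
This expression is linear in each of $J_1,\dots,J_{T+1}$.

\emph{Reduction to paths.}
Let pass $s$ start in layer $l_s$. There is one writer per edge of $H^+$, so
\eqref{eq:multi} contains exactly $2|E(H^+)|=\sum_s(L-l_s)$ derivatives in $W$. Take
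the Taylor coefficient of $\prod_s\prod_{l\ge l_s}\lambda_{s,l}^{m_{s,l}}$, where all
$m_{s,l}\ge1$. In the expansion of $J_s$ at $W=0$, a term that depends on the biases
of layer $l_s$ has degree at least $L-l_s$. By the count above, only terms of exactly
this degree contribute. They sum to
\[
\sum_{i_{l_s},\dots,i_L}B_{i_L}\,\phi(b_{i_{l_s}})
\prod_{l>l_s}\phi'(b_{i_l})\,W_{i_li_{l-1}} .
\]
The coefficient of $\lambda^m$ in $\phi(\lambda(1+\zeta))$ or in
$\phi'(\lambda(1+\zeta))$ is a multiple of $(1+\zeta)^m$. In either case it is non-zero
for infinitely many $m$.

Regard the passes as disjoint paths, and let $a$ run over all their vertices. Consider
\eqref{eq:multi} with each $J_s$ replaced by
\begin{equation}\label{eq:path}
\sum_\iota B_{\iota(\text{top})}\prod_{ab\in E(\text{pass }s)}W_{\iota(a)\iota(b)}
\prod_{a\in V(\text{pass }s)}p_a(\zeta_{\iota(a)}).
\end{equation}
We have shown that this is visible when each $p_a$ is $(1+\zeta)^m$ with $m$ in a
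certain infinite set, after taking any coefficient in $\sigma$.

\emph{Arbitrary monomials.}
The functions $m\mapsto\binom mj$, $0\le j<N$, are linearly independent on any infinite
set. So the available powers of $1+\zeta$ span all polynomials modulo $\zeta^N$. Given
exponents $j_a\ge0$, take $N>\sum_aj_a$ and choose $p_a\equiv\zeta^{j_a}$ modulo
$\zeta^N$. If $T'$ steps train biases, take the coefficient of
$\sigma^{\sum_aj_a-2T'}$, read as zero if the exponent is negative. By homogeneity,
this coefficient is \eqref{eq:multi} for $p_a=\zeta^{j_a}$ and $\sigma=1$.

Let $\Xi_M(\xi)$ be \eqref{eq:multi} for $p_a(\zeta)=e^{\xi_a\zeta}$ and $\sigma=1$. We
conclude that every Taylor coefficient of $\Xi_M$ at $\xi=0$ is visible.

\emph{Separating the coincidences.}
Expand the sums \eqref{eq:path} and group the placements $\iota$ by the partition
$\kappa$ that they induce on the vertices $a$. For a fixed placement, the step of a
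reader $s$ multiplies the expression by $\xi_{a(s)}\sum_b\xi_b$. Here $a(s)$ is its
vertex in the trained layer, and $b$ runs over the vertices of later passes in the same
block. Let $P_\kappa(\xi)$ be the product of these factors. The step of a writer $s$,
with first edge $e_s$, removes the factor $W_{\iota(e_s)}$ from its own pass and from a
later pass, and multiplies by $S_{\iota(e_s)}$. Taking expectations gives
\[
\Xi_M(\xi)=\sum_\kappa c_\kappa P_\kappa(\xi)\,e^{q_\kappa(\xi)}\,t_\kappa(M),
\]
where
\[
q_\kappa(\xi)=\frac12\sum_{\beta\in\kappa}\Big(\sum_{a\in\beta}\xi_a\Big)^2,\qquad
t_\kappa(M)=\frac1n\sum_{\iota\text{ inducing }\kappa}\
\prod_{s\text{ writer}}S_{\iota(e_s)} .
\]
The constant $c_\kappa\ge0$ is the number of ways to remove all the factors $W$, times
the expectation of the product of the factors $B$. It depends only on $\kappa$.

The quadratic forms $q_\kappa$ are distinct. On a generic line they have distinct
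leading coefficients and the non-zero $P_\kappa$ remain non-zero. Comparing growth rates
shows that the non-zero functions $c_\kappa P_\kappa e^{q_\kappa}$ are linearly
independent. They are entire, so the coefficient $t_\kappa(M)$ of each is a fixed finite
combination of Taylor coefficients of $\Xi_M$. Thus $t_\kappa$ is visible whenever
$c_\kappa P_\kappa\ne0$.

Let $\kappa^*$ be the partition that glues the passes into $H^+$, and let
$\kappa\ge\kappa^*$ respect the layers. Each reader $s\le T$ meets a later pass in its
trained layer, so $P_\kappa\ne0$. Each writer can be matched with the other pass through
its first edge, which is later. Each vertex of $H^+$ in layer $L$ lies on an even number
of passes, so the moment of $B$ is positive. Hence $c_\kappa>0$, and
$t(H^+,M)=\sum_{\kappa\ge\kappa^*}t_\kappa(M)$ is visible. $\square$

\paragraph{Proof of Theorem \ref{thm:lower}}
The ``if'' in i) follows from Theorem \ref{thm:upper} ii). For the ``only if'', fix a
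pattern $H$ of rank $g$. A single vertex has density $1$, so we may assume that $H$ has
an edge. Fix also the integers $a_v$, and consider
\[
\vartheta\mapsto k^g\big(\Phi_\vartheta(M)-\Phi_\vartheta(M')\big).
\]
By the remark after the proof of Theorem \ref{thm:upper}, each derivative of these
functions is bounded on bounded sets, uniformly along the sequence. By hypothesis they
tend to zero on $\Omega$. By the Arzel\`a--Ascoli theorem, every subsequence has a
further subsequence that converges locally uniformly with all derivatives. The limit
vanishes on $\Omega$, so all its derivatives vanish at the origin. Lemma \ref{lem:count}
now gives
\begin{equation}\label{eq:plus}
t(H^+,M)-t(H^+,M')=o(k^{-g})\qquad\text{for every choice of the }a_v .
\end{equation}

It remains to remove the attached trees $Q_l$. Put $y_i=1$ on $V_L$, and
$y_i=\sum_{j\in V_{l+1}}S_{ij}y_j^2$ for $i\in V_l$ with $l<L$. Then
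\[
t(H^+,M)=\frac1n\sum_\iota\ \prod_{uv\in E(H)}S_{\iota(u)\iota(v)}
\prod_{v\text{ below layer }L}y_{\iota(v)}^{\,2d_v+a_v}.
\]
By the two degree bounds, all $y_i$ lie in a fixed compact interval of $(0,\infty)$.
Linear combinations over the $a_v$ replace each $y^{a_v}$ by an arbitrary polynomial.
Choose these polynomials to approximate $y^{-2d_v}$ on the interval, so that the last
product is within $\delta$ of $1$. By \eqref{eq:size}, the combination differs from
$t(H,M)$ by at most $C\delta k^{-g}$, and likewise for $M'$. With \eqref{eq:plus}, this
gives
\[
\limsup\ k^g\,|t(H,M)-t(H,M')|\le2C\delta .
\]
Since $\delta$ is arbitrary, i) follows.

In ii), the smooth functions $\Phi_\vartheta(M)$ and $\Phi_\vartheta(M')$ agree on
$\Omega$, so $t(H^+,M)=t(H^+,M')$ for all $H$ and $a_v$. The $y_i$ take finitely many
positive values in the two masks, so we can interpolate $y^{-2d_v}$ exactly. Hence all
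pattern densities agree. The shapes are equal, so the masks receive equally many
layer-preserving homomorphisms from every connected layered graph, and therefore from
every layered graph. Lov\'asz's theorem \cite{Lovasz} states that two finite relational
structures are isomorphic if they receive equally many homomorphisms from every finite
structure. We treat the layers as unary relations. A homomorphism count from any
structure is then a sum, over the possible assignments of layers, of counts from layered
graphs. The theorem therefore gives a layer-preserving isomorphism between $M$ and $M'$.
$\square$

\end{document}
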